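# THE WORST-CASE COST OF WEAK CONDITIONING IN THE DYNAMIC BRADLEY–TERRY MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of dynamic Bradley–Terry (BT) models bounds the error of fitted ability curves by the usual nonparametric rate divided by $\kappa$, the smallest eigenvalue of the time–comparison design on a spline space. We determine how far this bound can be improved. Consider $J\ge3$ items with bounded abilities of integer Sobolev smoothness $s$, $N$ comparisons per item, and splines on $M$ equal cells. Over known designs with a small conditioning level $\kappa$ in which no item is heavily oversampled, the worst-case minimax squared error per item has order
$$\min\Big\{1,\ (N\kappa)^{-2s/(2s+1)}+M^{-2s}\min(J^{2s},\kappa^{-1})\Big\},$$
with constants free of $N,J,M,\kappa$. For fixed $J$, this improves the earlier exponent on every polynomially weakening scale and identifies the exact range of consistency. The full factor $1/\kappa$ becomes unavoidable once $J\ge\kappa^{-1/(2s)}$. For large samples and $M\gtrsim J$, we also find the exact cost of not knowing which of two Sobolev balls contains the truth. For orders $s_1<s_2$ and suitable unequal radii, this cost reaches $J^{s_2-s_1}$.

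## 1 INTRODUCTION

We ask how accurately time-varying abilities can be recovered when all that is guaranteed about a comparison schedule is its conditioning on a spline space. Anonymous (2026) introduced this measure of information for the dynamic version of the BT model (Bradley & Terry, 1952). It allows temporary absences and comparison graphs that are disconnected at every instant. Suppose the number of items is fixed, the basis has dimension $M\asymp n^{1/(2s+1)}$, and the conditioning is at least of order $M^{-\alpha}$ with $\alpha<2s-1$. Their Corollary 2 then gives integrated squared error $O_p(n^{-(2s-\alpha)/(2s+1)})$. They state no lower bound, and they leave data-driven tuning open.

**Our Contributions** Our main contribution is the minimax rate under this conditioning assumption, jointly in the sample size, the number of items, the basis dimension and the conditioning (Theorem 1). We work with equally spaced knots, bounded abilities, a known design and a cap on each item's share of the comparisons. The rate separates two effects. Weak conditioning reduces the sample size from $N$ to $N\kappa$. It also amplifies the spline approximation error, but by no more than $J^{2s}$, however small $\kappa$ is.

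Our second contribution settles the exponent for fixed $J\ge3$ (Corollary 1). The optimal rate is $n^{-2s(2s+1-\alpha)/(2s+1)^2}$, and uniform consistency is possible exactly when $\alpha<2s+1$. Here the estimator does not need to know the design, and the lower bound holds with uniformly distributed comparison times.

Third, we show a limit on data-driven tuning. In the large-sample regime with $M\gtrsim J$, Theorem 2 gives the exact cost of adapting to two Sobolev balls of different orders and radii. As $J$ grows, there are schedules on which each ball can be estimated at a polynomial rate while no estimator is consistent over their union.

**Related Work on Dynamic BT Models** Bong et al. (2020), Karlé & Tyagi (2023) and Tian et al. (2024) bound the error of local smoothing methods. For a linear comparison model, Araya et al. (2023) bound the integrated error when every comparison graph is connected. Tyagi (2025) allows disconnected graphs, but that bound is informative for layers indexed by a path, as time is, only when each layer is connected. For static BT models, Shah et al. (2016), Hendrickx et al. (2020) and Yang & Ma (2026) relate accuracy to spectral gaps and effective resistance. Gaïffas (2005) and Pathak et al. (2022) study scalar regression under degenerate designs, where no comparison graph is present. We know of no earlier matching bounds in $(N,J,M,\kappa)$.

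Several of our tools are adapted from earlier work. The pilot estimator is a multiscale form of the minimum-distance method of Yatracos (1985). Inverting a piecewise constant reconstruction is an idea from irregular sampling (Gröchenig, 1992). Electrical flows were used for static BT models by Hendrickx et al. (2020). Our main schedule modifies the classical circle method for round robins (Lucas, 1883). Theorem 2 uses the between-class viewpoint of Cai & Low (2005) and a comparison of estimators in the manner of Lepski (1990). Polynomial costs of adaptation are known in other problems, such as continuum-armed bandits (Hadiji, 2019).

## 2 METHODOLOGY

A *design* $\nu$ is a probability law for $X=(t,i,j)$, where $t\in[0,1]$ and $1\le i<j\le J$. For a vector of curves $h$, write
$$\Delta_h(t,i,j)=h_i(t)-h_j(t),\qquad \mathcal P(h)=\int\Delta_h^2\,d\nu,\qquad \|h\|^2=\frac1J\sum_{i=1}^J\int_0^1h_i(t)^2\,dt .$$
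We observe $n\ge2$ independent pairs $(X_\ell,Y_\ell)$, where $X_\ell\sim\nu$ and $Y_\ell$ is Bernoulli with mean $p(X_\ell)=\sigma\{\Delta_\beta(X_\ell)\}$. Here $\sigma$ is the logistic function. Put $N=n/J$. A vector of curves is *centered* if its coordinates sum to zero at every time.

Fix a spline degree $d\ge2$ and constants $B>0$ and $\Lambda\ge8$. Unless stated otherwise, constants, including those hidden in $\asymp$, depend only on $(d,B,\Lambda)$. For an integer $1\le s\le d$ and $0<R\le B$, define
$$\Theta_s(R)=\Big\{\beta\text{ centered}:\ \beta_i\in W^{s,2}[0,1],\ \max_i\|\beta_i\|_\infty\le B,\ \|\beta^{(s)}\|\le R\Big\}.$$
Let $\mathcal B_m$ be the space of centered vectors of $C^{d-1}$ splines of degree $d$ on $m$ equal cells. Let $\Pi_m$ be the orthogonal projection onto it. For $M\ge d+1$, the conditioning of $\nu$ is
$$\kappa_M(\nu)=\inf_{0\ne u\in\mathcal B_M}\mathcal P(u)/\|u\|^2 .$$
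In the notation of Anonymous (2026), $\|h\|^2=\mathcal A(h)/J$ and $\kappa_M=J\kappa_n$. With this scaling, uniform sampling has conditioning of order one for every $J$. The word "cell" refers to the $M$ cells, which are half-open except for the last.

**Linearized outcomes** Let $n'=\lfloor n/2\rfloor$. From the first $n'$ comparisons we construct a pilot estimate $\tilde p$ of $p$ (Lemma 1). For the next $n'$ comparisons we form
$$Z_\ell=\operatorname{logit}\tilde p(X_\ell)+\frac{Y_\ell-\tilde p(X_\ell)}{\tilde p(X_\ell)\{1-\tilde p(X_\ell)\}} .$$
Every bounded linear map $\mathsf W:L^2(\nu)\to\mathcal B_m$ has the form $\mathsf Wy=\int y\,w\,d\nu$ for a $\mathcal B_m$-valued kernel $w$. It defines the estimator
$$\widehat\beta=\frac1{n'}\sum_{\ell=n'+1}^{2n'}Z_\ell\,w(X_\ell).\tag{1}$$

**Global fit** Let $\mathsf Gy$ minimize $\int(y-\Delta_u)^2d\nu$ over $u\in\mathcal B_M$. The estimator $\widehat\beta^G_m$ is (1) with $\mathsf W=\Pi_m\mathsf G$.

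**Local fit** Let $C_0$ be the integer constant chosen in Appendix A.2, and let $1\le m\le M/(C_0J)$. Put $k=\lfloor(d+1)M/(C_0Jm)\rfloor$. Divide time into *windows*, each made of between $k$ and $2k-1$ consecutive cells. On each window, let $\mathsf Hy$ be the constant centered vector that best fits $y$ in $L^2(\nu)$. The estimator $\widehat\beta^L_m$ is (1) with
$$\mathsf W=\mathsf T^{-1}\Pi_m\mathsf H,\qquad\text{where }\mathsf Tu=\Pi_m\mathsf H\Delta_u\text{ for }u\in\mathcal B_m .$$
The factor $\mathsf T^{-1}$ corrects for comparisons in one window being made at different times.

## 3 STATISTICAL PROPERTIES

We impose two conditions on the design.

(A1) $\kappa_M(\nu)\ge\kappa$, where $0<\kappa\le1$.

(A2) For every item and every cell, the probability that a comparison falls in that cell and involves that item is at most $\Lambda/(JM)$.

Condition A2 is only an upper bound, so it permits absences and discrete match days. For fixed $J$ and suitable $\Lambda$, it follows from the bounded time density assumed by Anonymous (2026). Let $\mathcal D$ be the set of designs satisfying A1 and A2. All proofs are in the appendices.

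**Proposition 1 (Two fits).** *Assume A1 and let $\beta\in\Theta_s(R)$. There are random variables $\xi^G,\xi^L\ge0$, each with second moment at most $Cm/(N\kappa)$, such that*
$$\|\widehat\beta^G_m-\beta\|\le CR\,(m^{-s}+M^{-s}\kappa^{-1/2})+\xi^G\quad\text{for all }m\ge1,\text{ under A2},\tag{2}$$
$$\|\widehat\beta^L_m-\beta\|\le CR\,m^{-s}+\xi^L\quad\text{for }1\le m\le M/(C_0J).\tag{3}$$

The global fit pays for weak conditioning through a larger bias. The local fit avoids that bias but gives up a factor $J$ in temporal resolution. The next theorem shows that, in the worst case, nothing improves on the better of the two.

**Theorem 1 (Minimax rate).** *There is a constant $\kappa_0>0$ such that, for all $J\ge3$, $M\ge d+1$, $n\ge2$, $0<\kappa\le\kappa_0$ and $1\le s\le d$,*
$$\sup_{\nu\in\mathcal D}\ \inf_{\widehat\beta}\ \sup_{\beta\in\Theta_s(B)}\mathbb E\|\widehat\beta-\beta\|^2\ \asymp\ \min\Big\{1,\ (N\kappa)^{-\frac{2s}{2s+1}}+M^{-2s}\min\big(J^{2s},\kappa^{-1}\big)\Big\}.\tag{4}$$
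*If $J\ge\kappa^{-1/2}$, the same rate holds when $\mathcal D$ is restricted to designs with uniformly distributed times.*

We first specialize to a fixed number of items.

**Corollary 1.** *Fix $J\ge3$ and $\alpha,c_0>0$. Let $M\asymp n^{1/(2s+1)}$ and $\kappa=c_0M^{-\alpha}$. If $\alpha<2s+1$, there is an estimator that does not use $\nu$ and satisfies*
$$\mathbb E\|\widehat\beta-\beta\|^2=O\big(n^{-2s(2s+1-\alpha)/(2s+1)^2}\big)$$
*uniformly over $\beta\in\Theta_s(B)$ and all designs satisfying A1. No estimator has smaller order, even for a known design with uniform times. If $\alpha\ge2s+1$, no estimator is uniformly consistent.*

For $s=2$, the earlier bound is $n^{-(20-5\alpha)/25}$ and requires $\alpha<3$. The optimal rate is $n^{-(20-4\alpha)/25}$ for all $\alpha<5$. Substituting in (4) shows how this gain disappears as items are added.

**Corollary 2.** *Let $M\asymp N^{1/(2s+1)}\to\infty$, $\kappa=M^{-\alpha}$ with $\alpha>0$, and $3\le J\asymp M^\gamma$. The risk in (4) has order $\min\{1,M^{-2s+\pi}\}$, where*
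$$\pi=\begin{cases}2s\alpha/(2s+1),&0\le\gamma\le\alpha/(2s+1),\\ 2s\gamma,&\alpha/(2s+1)\le\gamma\le\alpha/(2s),\\ \alpha,&\gamma\ge\alpha/(2s).\end{cases}$$

The last line is the rate $M^{-2s}/\kappa$ of Anonymous (2026). Their exponent is therefore the best that can hold uniformly in the number of items.

Which fit is better depends on the smoothness, so we next consider two candidate classes. For $1\le s_1<s_2\le d$ and $R_1,R_2\in(0,B]$, define
$$a_k=R_kM^{-s_k}\kappa^{-1/2},\qquad b_k=R_k(J/M)^{s_k},\qquad \rho_k=\min(a_k^2,b_k^2).$$
Under the hypotheses of the next theorem, $\rho_k$ is the order of the worst-case minimax risk when the class $\Theta_{s_k}(R_k)$ is known.

**Theorem 2 (Cost of adaptation).** *Suppose $J\ge3$, $M\ge C_0J$, $\kappa\le\kappa_0$ and $N\kappa\ge M/\min(\rho_1,\rho_2)$. Then*
$$\sup_{\nu\in\mathcal D}\ \inf_{\widehat\beta}\ \max_{k=1,2}\ \sup_{\beta\in\Theta_{s_k}(R_k)}\frac{\mathbb E\|\widehat\beta-\beta\|^2}{\rho_k}\ \asymp\ \max\Big\{1,\ \frac{\min(a_1^2,b_2^2)}{\max(\rho_1,\rho_2)}\Big\}.\tag{5}$$
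*The right side is at most $J^{s_2-s_1}$, with equality when $\kappa=J^{-(s_1+s_2)}$ and $\rho_1=\rho_2$.*

**Corollary 3.** *Let $J$ be large, $M=C_0J$, $\kappa=J^{-(s_1+s_2)}$ and $N\ge CJ^{2s_2+1}$. Take $R_1=BJ^{-(s_2-s_1)/2}$ and $R_2=B$. On some design in $\mathcal D$, each class $\Theta_{s_k}(R_k)$ has minimax risk $O(J^{-(s_2-s_1)})$, while every estimator has maximal risk at least $c>0$ over their union.*

*Remark 1.* The lower bounds cover every method of choosing a basis and a penalty from the data, including cross-validation. The radii matter: if $R_1=R_2$, then $b_2\le b_1$, and the right side of (5) equals one.

## 4 LEAST FAVORABLE SCHEDULES

The second term of (4) comes from ability curves that generate identical data. If $\Delta_f=\Delta_g$ holds $\nu$-almost everywhere, then for every $n$ and every estimator,
$$\max\big\{\mathbb E_f\|\widehat\beta-f\|^2,\ \mathbb E_g\|\widehat\beta-g\|^2\big\}\ge\|f-g\|^2/4.\tag{6}$$

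**A round robin with delayed rematches.** Put $Q=16d^4$ and measure time by $x=QMt$. Each cell then contains $Q$ integer *rounds* $r$. Given $3\le K\le J/2$, divide the items into groups $V_v$ and $\widetilde V_v$, indexed by $v\in\mathbb Z_K$, with sizes between $J/(4K)$ and $J/K$. Fix $0<\delta\le1/4$. For each $r\in\{0,\dots,QM-1\}$ and $v\in\mathbb Z_K$, schedule three fixtures:

- (F1) $V_v$ against $V_{r-v}$ at $x=r$, omitted if the two groups coincide;
- (F2) $\widetilde V_v$ against $V_{r-v}$ at $x=r+\delta$;
- (F3) $\widetilde V_v$ against $V_v$ at $x=r+1/2$.

A comparison is drawn by choosing a fixture uniformly and then one item uniformly from each of its two groups.

**Proposition 2 (Indistinguishable abilities).** *This design satisfies A2 and $\kappa_M(\nu)\ge c_1\delta^2/K^2$ for a constant $c_1>0$. There are centered $f,g$ with $\Delta_f=\Delta_g$ on its support, $\|f-g\|^2\ge1/8$, and*
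$$\max_i\|f_i^{(k)}\|_\infty\le C(M/K)^k,\qquad \max_i\|g_i^{(k)}\|_\infty\le C(\delta/K)M^k\qquad(0\le k\le d).$$

Here $f$ is a slow wave of order-one amplitude that makes every (F1) fixture an even contest. The rematches would reveal it, but a small, fast perturbation $g$ produces the same win probabilities. A spline cannot follow that perturbation, which is why the design remains conditioned on $\mathcal B_M$.

**A ladder with uniform times.** Let $2\le K\le J/4$. Arrange $2K-1$ groups along a path $V_1,\widetilde V_1,V_2,\dots,\widetilde V_{K-1},V_K$. Their sizes are at least two and lie between $J/(4K)$ and $J/K$. Draw the time uniformly and $v$ uniformly from $\{1,\dots,K-1\}$. In the first quarter of each cell, $\widetilde V_v$ plays $V_v$. In the third quarter, it plays $V_{v+1}$. At other times, a uniformly chosen item plays a uniformly chosen other member of its group.

**Proposition 3 (Uniform times).** *This design satisfies A2 and $\kappa_M(\nu)\ge c/K^2$. There are bounded centered $f,g$ with $\Delta_f=\Delta_g$ almost everywhere and $\|f-g\|\ge c$. Moreover, $f$ is constant in time and $\max_i\|g_i^{(k)}\|_\infty\le CM^k/K$ for $0\le k\le d$.*

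## 5 DISCUSSION

Spline conditioning guarantees a reduced sample size $N\kappa$ and an approximation error amplified by $\min(J^{2s},\kappa^{-1})$, and in the worst case it guarantees nothing more. Different estimators attain the two branches of this minimum, and Theorem 2 measures the conflict between them.

The results concern statistical limits. The pilot is not computationally efficient, and for growing $J$ our estimators use the design law. We do not determine the best rate of penalized likelihood under optimal tuning, and we do not treat covariates. For $J<\kappa^{-1/2}$, the lower bound on the second term of (4) uses discrete match times, so a bounded time density may permit a better dependence on $J$.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A UPPER BOUNDS

We use three standard spline facts (Schumaker, 2007, Chapters 4 and 6).

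(S1) For centered $\beta$ and $1\le s\le d$, there is $\beta_m\in\mathcal B_m$ with $\|\beta-\beta_m\|+m^{-1}\|(\beta-\beta_m)'\|\le Cm^{-s}\|\beta^{(s)}\|$.

(S2) Every $u\in\mathcal B_m$ satisfies $\|u'\|\le C_2m\|u\|$, where $C_2\ge1$ is an integer depending on $d$.

(S3) Every block of $d+1$ consecutive cells carries a B-spline $\psi$ that vanishes outside the interior of the block and satisfies $0\le\psi\le1$ and $\int\psi^2\ge c/M$.

### A.1 Linearization

The usual squared-error bound for a pilot would leave too large a remainder after division by $\kappa$. We instead bound the fourth power of its error at the parametric rate.

**Lemma 1.** *There is an estimator $\tilde p$, with values in $[\sigma(-2B),\sigma(2B)]$ and not using $\nu$, such that for every design and every $\beta\in\bigcup_{s\le d}\Theta_s(B)$,*
$$\mathbb E\int(\tilde p-p)^4\,d\nu\le C/N .$$

*Proof.* Let $\mathcal F$ be the set of the corresponding functions $\sigma(\Delta_\beta)$. The interpolation inequality $\|\beta'\|\le C(\|\beta\|+\|\beta^{(s)}\|)$ shows that the integers $k_i=\lceil\|\beta_i\|_{W^{1,2}}\rceil$ sum to at most $CJ$. There are at most $e^{CJ}$ such integer vectors. For $\eta\le1$, the unit ball of $W^{1,2}[0,1]$ has a uniform $\eta$-net of size $e^{C/\eta}$ (Birman & Solomjak, 1967). Hence $\mathcal F$ has a uniform $\eta$-net of size $e^{\chi/\eta}$, where $\chi=CJ\ge1$.

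For $k\ge0$, put $\eta_k=2^{-k}$ and $\chi_k=2^k\chi$, and fix such an $\eta_k$-net. Let $\mathcal C_k$ consist of the sets $\{f_1-f_2>3\eta_k\}$ with $f_1,f_2$ in that net. Then $|\mathcal C_k|\le e^{2\chi_k}$. Write $n_A$ for the number of $\ell\le n'$ with $X_\ell\in A$. With $0/0=0$, define
$$D(f)=\sup_{k\ge0}\max_{A\in\mathcal C_k}\frac{\big|\sum_{\ell\le n'}\{Y_\ell-f(X_\ell)\}1_A(X_\ell)\big|}{\sqrt{n_A\chi_k}},\qquad \zeta=\sup_{k\ge0}\max_{A\in\mathcal C_k}\frac{(n'\nu(A)-2n_A)_+}{\chi_k}.$$
Hoeffding's inequality, applied conditionally on the $X_\ell$, and the binomial lower-tail bound give
$$\Pr\{D(p)>x\}\le\sum_k2e^{(2-2x^2)\chi_k},\qquad \Pr(\zeta>x)\le\sum_ke^{(2-x/8)\chi_k}.$$
Thus $\mathbb ED(p)^2+\mathbb E\zeta\le C$.

The functional $D$ is $\sqrt{n'}$-Lipschitz in the uniform norm. Let $\tilde p$ minimize it over a finite $n'^{-1/2}$-net contained in $\mathcal F$. Then $D(\tilde p)\le D(p)+1$.

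Fix $k$. Choose net elements $f_1,f_2$ within $\eta_k$ of $\tilde p$ and $p$, and put $A=\{f_1-f_2>3\eta_k\}$. This set contains $\{\tilde p-p>5\eta_k\}$, and $\tilde p-p>\eta_k$ on it. Therefore
$$\eta_kn_A\le\{2D(p)+1\}\sqrt{n_A\chi_k}.$$
Put $\Xi=2\{2D(p)+1\}^2+\zeta$. It follows that $\nu(A)\le\Xi\,8^k\chi/n'$. The same argument applies to $p-\tilde p$, so
$$\int(\tilde p-p)^4d\nu\le\sum_{k\ge0}(10\eta_k)^4\,\nu\{|\tilde p-p|>5\eta_k\}\le\frac{C\,\Xi\chi}{n'}\sum_{k\ge0}2^{-k}.$$
Taking expectations proves the lemma. ∎

**Lemma 2.** *If $\|\mathsf W\|_{\rm op}^2\le C/\kappa$, the estimator (1) satisfies $\mathbb E\|\widehat\beta-\mathsf W\Delta_\beta\|^2\le C'm/(N\kappa)$.*

*Proof.* The variables $Z_\ell$ are bounded by a constant. By Taylor's theorem for the logit, their conditional mean given the pilot and $X_\ell$ is $(\Delta_\beta+\varepsilon)(X_\ell)$, where $|\varepsilon|\le C(\tilde p-p)^2$. Given the pilot, $\widehat\beta$ therefore has mean $\mathsf W\Delta_\beta+\mathsf W\varepsilon$. Lemma 1 gives $\mathbb E\|\mathsf W\varepsilon\|^2\le C/(N\kappa)$. The conditional variance is at most
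$$\frac C{n'}\int\|w\|^2d\nu\le\frac C{n'}\dim(\mathcal B_m)\,\|\mathsf W\|_{\rm op}^2\le\frac{CJm}{n\kappa}.\qquad∎$$

### A.2 Proof of Proposition 1

For each fit we bound $\|\mathsf W\|_{\rm op}$ and $\|\mathsf W\Delta_\beta-\beta\|$, and then apply Lemma 2.

**Global fit.** Least squares gives $\mathcal P(\mathsf Gy)\le\int y^2d\nu$. By A1, $\|\mathsf G\|_{\rm op}^2\le1/\kappa$. On a cell $I$ we have $\sup_Ih_i^2\le2M\int_Ih_i^2+2M^{-1}\int_I(h_i')^2$. Condition A2 therefore implies
$$\mathcal P(h)\le C(\|h\|^2+M^{-2}\|h'\|^2).$$
By (S1), $\mathcal P(\beta-\beta_M)\le CR^2M^{-2s}$. Since $\mathsf G\Delta_{\beta_M}=\beta_M$, we obtain $\|\mathsf G\Delta_\beta-\beta\|\le CRM^{-s}\kappa^{-1/2}$. Applying $\Pi_m$ adds at most $CRm^{-s}$. This proves (2).

**Local fit.** Set $C_0=8(d+1)C_2$. For a time interval $I$, let $\nu_{ij}$ be the mass of the pair $(i,j)$ in $I$. With $z_{ij}=e_i-e_j$, the Laplacian of the interval is $L_I=\sum_{i<j}\nu_{ij}z_{ij}z_{ij}^\top$.

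Apply A1 to $u=\psi x$, where $\psi$ is given by (S3) and $x$ is a constant centered vector. This shows that each block of $d+1$ cells has $\lambda_2(L_I)\ge c\kappa/(JM)$. Summing over disjoint blocks, every window satisfies
$$\lambda_2(L_I)\ge c\kappa|I|/J.\tag{7}$$
The value $x$ of $\mathsf Hy$ on $I$ obeys $x^\top L_Ix\le\int_Iy^2d\nu$. Hence (7) gives $\|\mathsf H\|_{\rm op}^2\le C/\kappa$.

Let $\tau$ be the largest window length. We claim that every centered $h\in W^{1,2}$ satisfies
$$\|\mathsf H\Delta_h-h\|\le2J\tau\|h'\|,\tag{8}$$
whatever the edge weights are.

Fix a window $I$ and items $i_0,j_0$, and put $\phi=L_I^+z_{i_0j_0}$. The currents $\nu_{ij}(\phi_i-\phi_j)$ form a unit flow from $i_0$ to $j_0$. This flow runs from higher to lower potential, so it is acyclic and is a convex combination of simple paths. Consequently $\sum_j\nu_{ij}|\phi_i-\phi_j|\le2$ for every $i$. For $t\in I$, the normal equations give
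$$z_{i_0j_0}^\top(\mathsf H\Delta_h-h)(t)=\int_{t'\in I}(\phi_i-\phi_j)\{\Delta_h(t',i,j)-\Delta_h(t,i,j)\}\,d\nu(t',i,j).$$
The term in braces is at most $\int_I|h_i'|+\int_I|h_j'|$ in absolute value. The integral is therefore at most $2\sum_i\int_I|h_i'|$ in absolute value. Since $(\mathsf H\Delta_h-h)(t)$ is centered, each of its coordinates obeys the same bound. By Cauchy–Schwarz, the square of this bound is at most $4J|I|\sum_i\int_I(h_i')^2$. Integrating over $t$ and summing over windows proves (8).

Our windows have $2J\tau\le1/(2C_2m)$. By (8) and (S2), $\|\mathsf Tu-u\|\le\|u\|/2$ on $\mathcal B_m$. Thus $\|\mathsf T^{-1}\|_{\rm op}\le2$ and $\|\mathsf W\|_{\rm op}^2\le C/\kappa$. Also $\mathsf W\Delta_{\beta_m}=\beta_m$. With $h=\beta-\beta_m$, (8) and (S1) give
$$\|\mathsf W\Delta_\beta-\beta\|\le2\|\mathsf H\Delta_h\|+\|h\|\le3\|h\|+m^{-1}\|h'\|\le CRm^{-s}.$$
This proves (3). The only property of the design that we used was (7). ∎

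### A.3 Upper bounds in Theorem 1 and Corollary 1

The zero estimator has risk at most $B^2$, so we may assume $m_*=(N\kappa)^{1/(2s+1)}\ge1$. The global fit with $m=\lfloor m_*\rfloor$ has risk at most $C(m_*^{-2s}+M^{-2s}/\kappa)$. If $M\ge C_0J$, the local fit with
$$m=\lfloor\min\{m_*,\,M/(C_0J)\}\rfloor$$
has risk at most $C\{m_*^{-2s}+(J/M)^{2s}\}$. If $M<C_0J$, the zero estimator satisfies the same bound. This proves the upper bound in (4).

For Corollary 1, construct this local fit from the empirical design $\widehat\nu$ of the second half of the sample. Output zero if some empirical window violates (7) with $c/2$ in place of $c$.

The matrix Chernoff bound (Tropp, 2012) applies to the independent positive semidefinite summands of the empirical Laplacian, each of norm at most two. It shows that its second eigenvalue falls below $\lambda_2(L_I)/2$ with probability at most $J\exp\{-n'\lambda_2(L_I)/16\}$. Every window has $|I|\ge c/(Jm)$, and $N\kappa\ge m^{2s+1}$. The probability of outputting zero is therefore at most
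$$CJ^2m\exp(-cm^{2s}/J),$$
which is $O(m^{-2s})$ for fixed $J$.

On the complementary event, A.2 applies to $\widehat\nu$. The proof of Lemma 2 applies conditionally on the second-half design points, because independence gives $\mathbb E\int\varepsilon^2d\widehat\nu=\mathbb E\int\varepsilon^2d\nu$. The risk is thus $O(m_*^{-2s}+M^{-2s})$. Substituting $m_*\asymp M^{(2s+1-\alpha)/(2s+1)}$ gives the stated rate. ∎

## B LOWER BOUNDS

Centering a vector of curves preserves $\Delta$. It at most doubles uniform bounds on the curves and their derivatives. We center each construction below without further comment.

### B.1 Proof of Proposition 2

**Condition A2.** There are between $2KQM$ and $3KQM$ fixtures, and each group takes part in at most $4Q$ of them per cell. An item's probability in a cell is therefore at most
$$4Q\cdot\frac1{2KQM}\cdot\frac{4K}J=\frac8{JM}.$$

**The two alternatives.** Let $F_v(x)=\cos\{\pi(2v-x)/K\}$. Then $F_v(r)=F_{r-v}(r)$, so the numbers
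$$\gamma_{r,v}=F_{r-v}(r+\delta)-F_v(r+\delta)$$
satisfy $|\gamma_{r,v}|\le2\pi\delta/K$. Fix a smooth $\varphi$ supported in $(-1/4,1/4)$ with $0\le\varphi\le1$ and $\varphi(0)=1$. Define
$$f_i=F_v\ \text{ on }V_v\cup\widetilde V_v,\qquad g_i=0\ \text{ on }V_v,\qquad g_i=-\sum_r\gamma_{r,v}\,\varphi(x-r-\delta)\ \text{ on }\widetilde V_v.$$
The difference $f-g$ takes equal values on the two sides of every fixture. For (F1), this is the identity $F_v(r)=F_{r-v}(r)$. For (F2), it is the definition of $\gamma_{r,v}$. For (F3), all the bumps vanish.

The derivative bounds follow from $x=QMt$. Since $K\ge3$, we have $\sum_vF_v=0$ and $\sum_vF_v^2=K/2$. The groups $V_v$ alone therefore contribute at least $1/8$ to the centered norm $\|f-g\|^2$.

**Conditioning.** Fix $u\in\mathcal B_M$ and one cell. In the variable $x$, the cell has length $Q$. Write $|q|_*$ for the uniform norm on it. For a polynomial $q$ of degree at most $d$, Markov's inequality gives
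$$|q'|_*\le2d^2Q^{-1}|q|_*,\qquad |q''|_*\le4d^4Q^{-2}|q|_* .$$
If every point of the cell is within distance one of a set $\mathcal X$ in the cell, the first inequality implies
$$|q|_*\le2\max_{x\in\mathcal X}|q(x)|.\tag{9}$$

Let $U_v$ and $\widetilde U_v$ be the averages of $u$ over $V_v$ and $\widetilde V_v$. Let $S$ be the sum, over the fixtures in the cell, of the mean of $\Delta_u^2$ in that fixture. Each such mean equals the squared difference of the two group averages plus the two within-group variances.

Let $\epsilon_v$ be the largest absolute difference of group averages among the cell's fixtures with index $v$. Put $E^2=\sum_v\epsilon_v^2$, so that $E^2\le S$. By (F3) and (9),
$$|\widetilde U_v-U_v|_*\le2\epsilon_v.\tag{10}$$
For rounds $r$ in the cell, define
$$p_v=U_{v+1}-U_v,\qquad q_{r,v}=U_v-U_{r-v},\qquad P^2=\sum_v|p_v|_*^2,\qquad D_v=\max_r|q_{r,v}|_* .$$
Fixtures (F1) and (F2), together with (10), give
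$$|q_{r,v}(r)|\le\epsilon_v,\qquad |q_{r,v}(r+\delta)|\le3\epsilon_v.\tag{11}$$
For an omitted (F1) fixture, $q_{r,v}=0$, so (11) holds there too.

We first bound $D_v$. For any two rounds $r,r'$ in the cell,
$$q_{r,v}(r')=q_{r',v}(r')+(U_{r'-v}-U_{r-v})(r').$$
The last difference telescopes into terms $\pm p_{k-v}$, with $k$ among the $Q$ rounds of the cell. By (9) and (11), $D_v\le2\epsilon_v+2\sum_k|p_{k-v}|_*$. Hence
$$\Big(\sum_vD_v^2\Big)^{1/2}\le2E+2QP.\tag{12}$$

We next bound $P$. Suppose $r$ and $r+1$ are rounds in the cell. Linear extrapolation from the two values in (11), with the bound on $q''$, gives
$$|q_{r,v}(r+1)|\le4\epsilon_v/\delta+2d^4Q^{-2}D_v .$$
The groups $V_v$ and $V_{v+1}$ meet the same opponent in consecutive rounds, which is expressed by the identity $p_v=q_{r+1,v+1}-q_{r,v}$. Evaluate it at $x=r+1$ and apply (9). This yields
$$|p_v|_*\le2\epsilon_{v+1}+8\epsilon_v/\delta+4d^4Q^{-2}D_v .$$
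Taking Euclidean norms over $v$ and using (12),
$$P\le10E/\delta+4d^4Q^{-2}(2E+2QP)\le11E/\delta+P/2,$$
because $Q=16d^4$. Thus $P\le22E/\delta$.

Finally, $|U_v-U_0|_*\le\sqrt K\,P$ for every $v$. By (F3) and (9), the within-group averages of $|u_i-\text{group average}|_*^2$ sum to at most $4S$. Each group contains at most $J/K$ items, and $u$ is centered. Using (10), we obtain throughout the cell
$$\frac1J\sum_iu_i^2\le\frac1J\sum_i(u_i-U_0)^2\le\frac CK(S+K^2P^2)\le\frac{CKS}{\delta^2}.$$
The cell contributes at most $CKS/(\delta^2M)$ to $\|u\|^2$ and at least $S/(3KQM)$ to $\mathcal P(u)$. Summing over cells proves $\kappa_M\ge c_1\delta^2/K^2$. ∎

### B.2 Proof of Proposition 3

At any time, an item plays with probability at most $(2/K)(4K/J)=8/J$. This gives A2.

For $u\in\mathcal B_M$, let $S(t)$ be the sum, over adjacent groups on the path, of the mean of $\{u_i(t)-u_j(t)\}^2$ between the two groups. On polynomials of degree at most $d$, the $L^2$ norms over a cell and over one of its quarters are equivalent. Hence $\mathcal P(u)\ge cK^{-1}\int S$.

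Any two group averages differ by at most $\sqrt{2KS(t)}$, and the within-group variances sum to at most $S(t)$. Therefore $\|u\|^2\le CK\int S$, which gives $\kappa_M\ge c/K^2$.

Let $\psi$ be a fixed smooth function of period one that equals zero on $[0,1/4]$ and one on $[1/2,3/4]$. Set $f_i=v/K$ on $V_v\cup\widetilde V_v$. Set $g_i=0$ on $V_v$ and $g_i=-\psi(Mt)/K$ on $\widetilde V_v$. Then $f-g$ agrees on the two sides of every sampled comparison. Its values $v/K$ on the groups $V_v$ give $\|f-g\|\ge c$ after centering. The derivative bounds are immediate. ∎

### B.3 Lower bounds in Theorem 1 and Corollary 1

**The sampling term.** Let $A$ be a set of $\lceil J/2\rceil\ge2$ items. Draw the time uniformly. With probability $\kappa$, draw a uniform pair from all items, and otherwise draw a uniform pair from $A$. This design satisfies A1 and A2.

Put $m=\lceil(N\kappa)^{1/(2s+1)}\rceil$ and $\theta=cm^{-s}$. For binary $\omega$, set $\beta_i=0$ on $A$ and
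$$\beta_i(t)=\theta\sum_{k=1}^m\omega_{ik}\,\varphi(mt-k+1/2)\qquad(i\notin A).$$
For small $c$, the centered vectors lie in $\Theta_s(B)$.

The Kullback–Leibler divergence between Bernoulli laws is at most one eighth of the squared difference of their logits. Changing one bit therefore gives a divergence of at most $CN\kappa\theta^2/m\le Cc^2$.

Centering a vector that vanishes on $A$ retains at least half of its squared norm. The squared distance between two of our alternatives is thus at least $c\theta^2/(Jm)$ times their Hamming distance. There are $m\lfloor J/2\rfloor$ bits. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least
$$c\theta^2\asymp\min\{1,(N\kappa)^{-2s/(2s+1)}\}.$$
This also proves both lower-bound statements of Corollary 1.

**The approximation term.** We show that, for each $0<R\le B$, some design in $\mathcal D$ has minimax risk over $\Theta_s(R)$ at least
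$$cR^2\min\{1,\ (J/M)^{2s},\ M^{-2s}/\kappa\}.\tag{13}$$

Suppose $J\ge6$. Put $\epsilon=\sqrt{\kappa/c_1}$, and choose
$$K=\big\lfloor\min\{J/2,\ M,\ (4\epsilon)^{-1/s}\}\big\rfloor,\qquad\delta=K\epsilon.$$
For $\kappa_0$ small enough, $K\ge3$ and $\delta\le1/4$. The design of Proposition 2 then belongs to $\mathcal D$. Since $\epsilon\le K^{-s}$, both $f$ and $g$ have $s$th derivatives bounded by $C(M/K)^s$. Multiplying them by $cR(K/M)^s$ places them in $\Theta_s(R)$. Now (6) gives (13).

Suppose $J\le5$. Sample a uniform pair at a time chosen uniformly from the points $(r+1/2)/(QM)$. By (9), this design has $\kappa_M\ge c$, so it lies in $\mathcal D$ for small $\kappa_0$. The vector
$$cRM^{-s}\cos(\pi QMt)\,(e_1-e_2)$$
belongs to $\Theta_s(R)$ and vanishes at all sampled times. Comparing it with zero in (6) gives (13).

Combining (13) for $R=B$ with the sampling term proves the lower bound in (4).

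**Uniform times.** If $J\ge\kappa^{-1/2}$, apply Proposition 3 with $K=\lfloor c\kappa^{-1/2}\rfloor$ for a small constant $c$. Multiply its two alternatives by a small constant times $\min(1,KM^{-s})$. Then (6) gives risk at least $c\min(1,M^{-2s}/\kappa)$. The design for the sampling term also has uniform times, so the last assertion of Theorem 1 follows. ∎

## C PROOF OF THEOREM 2 AND COROLLARY 3

Write $\widehat\beta^G$ for the global fit with $m=M$, and $\widehat\beta^L$ for the local fit with $m=\lfloor M/(C_0J)\rfloor$. Neither depends on $s$ or $R$. On class $k$, Proposition 1 gives
$$\|\widehat\beta^G-\beta\|\le C_3a_k+\xi^G,\qquad\|\widehat\beta^L-\beta\|\le C_3b_k+\xi^L.\tag{14}$$
By the sample-size assumption, both noise terms have second moment at most $C\min(\rho_1,\rho_2)$. Together with (13), this shows that $\rho_k$ is the order of the worst-case minimax risk for class $k$. In particular, the left side of (5) is at least a positive constant.

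If $\kappa\ge J^{-2s_1}$, then $\rho_k=a_k^2$ for both classes, and $\widehat\beta^G$ attains both rates. If $\kappa\le J^{-2s_2}$, then $\rho_k=b_k^2$ for both classes, and $\widehat\beta^L$ attains both. In either case the right side of (5) equals one. It remains to consider
$$J^{-2s_2}<\kappa<J^{-2s_1},\qquad\text{where }\rho_1=b_1^2\text{ and }\rho_2=a_2^2 .$$
Here the ratio in (5) is at most $a_1b_2/(b_1a_2)=J^{s_2-s_1}$. Equality holds when $a_1=b_2$ and $b_1=a_2$, which is the stated case of equality.

**Upper bound.** Suppose $\rho_1\ge\rho_2$. The estimator $\widehat\beta^G$ has maximal risk ratio at most $Ca_1^2/\rho_1$.

For a second estimator, project $\widehat\beta^G$ onto the ball of radius $C_3b_2$ around $\widehat\beta^L$. On class 1, its error is at most $C_3(b_1+b_2)+\xi^L$. On class 2, (14) shows that the projection moves $\widehat\beta^G$ by
$$\big(\|\widehat\beta^G-\widehat\beta^L\|-C_3b_2\big)_+\le\|\widehat\beta^G-\beta\|+\xi^L ,$$
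so its risk there is at most $C\rho_2$. Its maximal risk ratio is thus at most $C(1+b_2^2/\rho_1)$. The better of the two estimators satisfies the upper bound in (5).

If $\rho_2>\rho_1$, exchange the two classes and the two fits. The candidates are then $\widehat\beta^L$ and its projection onto the ball of radius $C_3a_1$ around $\widehat\beta^G$.

**Lower bound.** For $J\le5$, the right side of (5) is bounded by a constant, so there is nothing more to prove. For $J\ge6$, put
$$\epsilon=\sqrt{\kappa/c_1},\qquad K=\big\lfloor\min\{J/2,\ (4\epsilon)^{-1}\}\big\rfloor,\qquad\delta=K\epsilon .$$
Since $\kappa<J^{-2}$ and $\kappa\le\kappa_0$, we have $K\ge\max(3,cJ)$ and $\delta\le1/4$. The design of Proposition 2 belongs to $\mathcal D$.

Let $\theta=c\min(a_1,b_2)$, which is at most $cB$. The derivative bounds in Proposition 2 show that $\theta g\in\Theta_{s_1}(R_1)$ and $\theta f\in\Theta_{s_2}(R_2)$ when $c$ is small. By (6), every estimator has risk at least $\theta^2/32$ at one of these two points. Dividing by $\max(\rho_1,\rho_2)$ proves (5).

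Under the choices in Corollary 3, $\rho_1\asymp\rho_2\asymp J^{-(s_2-s_1)}$ and $a_1\asymp b_2\asymp1$. The sample-size assumption of Theorem 2 holds for $N\ge CJ^{2s_2+1}$ with $C$ large enough. The corollary follows from (14) and the two alternatives just constructed. ∎
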